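\documentclass[11pt,leqno]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Cs}{\mathcal{C}^{s}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\title{The best decay rate in the pointwise stabilization of a string\\ with density of H\"older regularity greater than $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A string of positive density $\rho$ is fixed at both ends and damped at $m$ interior points. For one damper and constant density, the worst-case energy of data in the domain of the generator is known to decay at best like $1/t$. We determine how far this can be improved by the choice of the density. Let $1/2<s\le2$ and $\gamma=\max\{m,(m+2)/(2s-1)\}$. If $\rho$ has H\"older--Zygmund regularity $s$, this energy is never $o(t^{-\gamma})$, wherever the dampers are placed. Conversely, if $s<1+1/m$, then for any prescribed positions some arbitrarily small perturbation of the constant density, of regularity $s$, gives exactly the rate $t^{-\gamma}$. For $s\ge1+1/m$ the rate is attained by the constant density and suitable positions. With one damper the best exponent is thus $3/(2s-1)$.
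\end{abstract}

\section{Introduction}
Two lines of work on the stabilization and control of a string meet in this paper.
\begin{enumerate}
\item For constant or piecewise constant density, the efficiency of an interior actuator has been related to the arithmetic of its position \cite{CCW,Tuc,JTZ,AHT,Has,RS,CPSST}.
\item For variable density, one asks how much regularity is needed to keep the observability properties of the homogeneous string \cite{CZ,FZ}. There roughness is an obstacle, since it can trap waves.
\end{enumerate}
Our purpose is to show that a limited roughness can make interior actuators much more efficient, and to find exactly by how much. Let $\rho$ be a positive continuous function on $[0,1]$, let $m\ge1$ and let $0=\xi_0<\xi_1<\dots<\xi_m<\xi_{m+1}=1$. We study the system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
\rho(x)\ddot u(x,t)-u''(x,t)=0,& x\in(\xi_j,\xi_{j+1}),\quad 0\le j\le m,\\[2pt]
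u(\xi_j^+,t)=u(\xi_j^-,t),& 1\le j\le m,\\[2pt]
u'(\xi_j^+,t)-u'(\xi_j^-,t)=\dot u(\xi_j,t),& 1\le j\le m,\\[2pt]
u(0,t)=u(1,t)=0,&
\end{array}\right.
\end{equation}
where primes and dots stand for derivatives in $x$ and $t$. The energy of a solution is $\frac12\|(u,\dot u)\|^2$, where $X=H^1_0(0,1)\times L^2(0,1)$ carries the norm
\[
\|(u,v)\|^2=\int_0^1\big(|u'|^2+\rho|v|^2\big)\,\ud x .
\]
We set $\A(u,v)=(v,u''/\rho)$, the second derivative being taken on each segment. The domain $\mathcal D(\A)$ consists of the pairs in $H^1_0\times H^1_0$ such that $u$ is $H^2$ on each segment and $u'(\xi_j^+)-u'(\xi_j^-)=v(\xi_j)$ for $1\le j\le m$. This operator has a compact inverse and satisfies
\begin{equation}\label{diss}
\re\langle\A U,U\rangle=-\sum_{j=1}^m|v(\xi_j)|^2,\qquad U=(u,v)\in\mathcal D(\A).
\end{equation}
Hence it generates a contraction semigroup, which solves \eqref{sys}. For an integer $k\ge1$, the worst-case energy of regular data is the nonincreasing function
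\[
\E_k(t)=\sup\Big\{\tfrac12\|\e^{t\A}U\|^2:\ U\in\mathcal D(\A^k),\ \|\A^kU\|\le1\Big\}=\tfrac12\|\e^{t\A}\A^{-k}\|^2 .
\]

Suppose first that $\rho=1$ and that there is a single damper, at $\xi$. Strong stability is then equivalent to the irrationality of $\xi$ \cite{CCW}. Hassine \cite{Has} proved by a Carleman estimate that $\E_k(t)\le C(\ln(2+t))^{-2k}$ for every irrational $\xi$ such that
\begin{equation}\label{M}
\sin^2(\mu)+\sin^2(\xi\mu)\sin^2((1-\xi)\mu)\ge c\,\e^{-C\mu}\qquad\text{for large }\mu .
\end{equation}
Stronger arithmetic assumptions give polynomial rates, up to $\E_1(t)=O(1/t)$ when $\xi$ has bounded partial quotients, and no position does better; see \cite{Tuc,JTZ} and \cite[Section 6.2]{CPSST}. Two homogeneous strings with different speeds are treated in \cite{RS}. The barrier $1/t$ comes from Dirichlet's approximation theorem. We ask what replaces it when the density may be chosen as well.

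For $0<s\le2$ let $\Cs$ be the space of continuous functions on an interval for which
\[
\|f\|_{\Cs}=\sup|f|+\sup_{x,\ h>0}h^{-s}|f(x+h)-2f(x)+f(x-h)|
\]
is finite. It is $C^{0,s}$ for $s<1$, the Zygmund class for $s=1$, and $C^{1,s-1}$ for $1<s\le2$. For $1/2<s\le2$ we put
\begin{equation}\label{gamma}
\gamma=\max\Big\{m,\ \frac{m+2}{2s-1}\Big\}.
\end{equation}

\begin{thm}\label{lower}
Let $1/2<s\le2$ and let $\rho$ be a positive function in $\Cs$ or in $H^s(0,1)$. For all positions $\xi_1,\dots,\xi_m$ and every $k\ge1$,
\[
\limsup_{t\to+\infty}\ t^{k\gamma}\,\E_k(t)>0 .
\]
\end{thm}

\begin{thm}\label{upper}
Let $1/2<s<1+1/m$. For all positions $\xi_1,\dots,\xi_m$ and every $\eta>0$, there is a positive density with $\|\rho-1\|_{\Cs}\le\eta$ such that, for every $k\ge1$ and some $c_k,C_k>0$,
\begin{equation}\label{two}
c_k\,t^{-k\gamma}\le\E_k(t)\le C_k\,t^{-k\gamma},\qquad\forall\,t\ge1 .
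\end{equation}
If $1+1/m\le s\le2$, then \eqref{two} holds for $\rho=1$ and suitable positions.
\end{thm}

So \eqref{gamma} is the best exponent available at regularity $s$. Take for instance one damper. The barrier $1/t$ persists for all $C^{1,1}$ densities, and it is broken in $C^{1,\alpha}$ for every $\alpha<1$. A Lipschitz density never gives $\E_1(t)=o(t^{-3})$, while $C^1$ densities give $O(t^{-a})$ for any prescribed $a<3$. These improvements are available at every position, including those for which \cite{Has} provides only a logarithm and those for which \eqref{M} fails. To our knowledge, neither the improvement nor its limit was known. Let us stress that the density in Theorem~\ref{upper} depends on the positions, and that the range $s\le1/2$ is not considered here.

The exponent has the following informal explanation. A mode survives for a time $\delta^{-2}$ when the $m+1$ segments, clamped at their ends, have a common eigenfrequency up to an error $\delta$. About $\delta^mN$ such coincidences occur at frequencies of size $N$. Each is removed by shifting one eigenfrequency by $\delta$. A density of regularity $s$ allows shifts whose squares add up to $N^{2-2s}$. The balance $\delta^{m+2}N=N^{2-2s}$ gives the second term in \eqref{gamma}.

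That the shift of an eigenvalue is to first order a Fourier coefficient is classical; see \cite{PT}, and \cite{HM} for singular potentials. To control the remainder without differentiating the density we use the sewing argument, which goes back to Young \cite{Y}; see \cite{FPM} for its multiplicative form. To produce the shifts with a H\"older function we choose their signs by Spencer's theorem \cite{Sp}, in the spirit of the theorem of de Leeuw, Kahane and Katznelson \cite{LKK} on Fourier coefficients of continuous functions.

Section~\ref{s2} contains the transfer matrix estimate which takes the place of the Carleman estimate of \cite{Has}. Section~\ref{s3} converts information on phases into bounds for the resolvent and for the energy. Theorems~\ref{lower} and~\ref{upper} are proved in Sections~\ref{s4} and~\ref{s5}. The signs are chosen in Appendix~\ref{app}.

\section{Transfer matrix estimate}\label{s2}
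We work on an interval $[x_0,x_1]$ and introduce
\[
y=\int_{x_0}^x\sqrt{\rho}\ \in[0,L],\qquad L=\int_{x_0}^{x_1}\sqrt\rho,\qquad b(y)=\tfrac14\ln\rho(x).
\]
Conversely, a continuous real function $b$ determines a density through $x=x_0+\int_0^y\e^{-2b}$ and $\rho(x)=\e^{4b(y)}$. For $1/2<s\le2$ this correspondence preserves $\Cs$ and $H^s$, and
\begin{equation}\label{change}
\|\rho-1\|_{\Cs}\le C\|b\|_{\Cs}\qquad\text{if }\|b\|_{\Cs}\le1 .
\end{equation}
Indeed, the change of variable is bi-Lipschitz, and $\partial_yb=\frac14\rho^{-3/2}\rho'$ when derivatives exist. In the Zygmund case all the functions are $C^{0,3/4}$. The change of variable then preserves midpoints up to $O(h^{7/4})$, and the errors in the second differences are $O(h^{21/16})$.

Let $\mu>0$. To a real solution of $w''+\mu^2\rho w=0$ we associate the functions of $y$
\[
z=\e^{-b}\,\frac{w'}{\mu}+i\,\e^{b}w,\qquad \zeta=\e^{-i\mu y}z .
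\]
For $I=[y_1,y_2]\subset[0,L]$, let $T(I)$ be the $\R$-linear map $\zeta(y_1)\mapsto\zeta(y_2)$ of $\mathbb C$. We have
\begin{equation}\label{first}
\partial_y(w'/\mu)=-\mu\,\e^{2b}w,\qquad\partial_yw=\mu\,\e^{-2b}(w'/\mu).
\end{equation}
Therefore $T(I)$ depends continuously on $b$ in the uniform norm. It has determinant one, so that $\|T(I)^{-1}\|=\|T(I)\|$. When $b$ is $C^1$, system \eqref{first} reads
\begin{equation}\label{zeta}
\partial_y\zeta=-(\partial_yb)\,\e^{-2i\mu y}\,\overline\zeta .
\end{equation}
If $b\in H^2(0,L)$, Gronwall's lemma bounds $\zeta$ and $\partial_y\zeta$ independently of $\mu$, and one integration by parts in \eqref{zeta} gives
\begin{equation}\label{smooth}
\sup_y\|T([0,y])-\id\|\le\frac{C}{1+\mu}.
\end{equation}

From now on $z$ is the solution with $z(0)=1$, for which $w(x_0)=0$. The \emph{phase} $\phi(\mu)$ is the continuous argument of $z(L)$ with $\phi(0^+)=0$. Thus $w(x_1)=0$ exactly when $\phi(\mu)\in\pi\Z$. From \eqref{first} we get $\partial_y\im(\overline z\,\partial_\mu z)=|z|^2$, whence
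\begin{equation}\label{phase}
\frac{\ud\phi}{\ud\mu}=\frac1{|z(L)|^2}\int_0^L|z|^2\,\ud y .
\end{equation}
Suppose that $\sup_y\|T([0,y])\|\le M_0$ at a frequency $\mu$. By variation of constants and Gronwall's lemma, this supremum is at most $M_0\e^{M_0^2L}$ at all positive frequencies within distance $1$ of $\mu$. At these frequencies
\begin{equation}\label{lip}
c\le|z|\le C,\qquad c\le\frac{\ud\phi}{\ud\mu}\le C,
\end{equation}
with positive constants depending only on $M_0$ and $L$.

The first order term of $T(I)$ is expressed by
\begin{equation}\label{S}
S(I)=\int_I\e^{-2i\mu y}\,\ud b(y)=\Big[b\,\e^{-2i\mu y}\Big]_{y_1}^{y_2}+2i\mu\int_Ib\,\e^{-2i\mu y}\,\ud y .
\end{equation}
Extend $b$ to a continuous real function of period $2L$, with Fourier series $\sum_{l\in\Z}\hat b_l\e^{i\omega_ly}$, where $\omega_l=\pi l/L$. For a fixed $\beta\in(0,1)$ set
\[
G(\mu)^2=\sum_{l\in\Z}\omega_l^2\,|\hat b_l|^2\,\big(1+|\omega_l-2\mu|\big)^{\beta-1}.
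\]

\begin{thm}\label{transfer}
There are $g_0,C>0$, depending only on $L$ and $\beta$, such that $G(\mu)\le g_0$ implies
\[
\sup_y\|T([0,y])-\id\|\le C\,G(\mu),\qquad\big|\zeta(L)-1+S([0,L])\big|\le C\,G(\mu)^2 .
\]
\end{thm}

\begin{proof}
The Fej\'er means of $b$ converge uniformly and do not increase $G$. We may therefore assume that $b$ is a trigonometric polynomial, and that it is not constant. Let $f(y)=\int_0^y\e^{-2i\mu t}\,\ud b(t)$ for $y\in\R$. By Parseval's identity,
\[
\int_0^{2L}|f(y+h)-f(y)|^2\,\ud y\le2L\sum_l\omega_l^2|\hat b_l|^2\min\Big\{h,\frac2{|\omega_l-2\mu|}\Big\}^2 .
\]
Multiplying by $h^{-2-\beta}$ and integrating over $0<h<L$, we obtain
\[
\int_0^L\!\!\int_0^L\frac{|f(y)-f(t)|^2}{|y-t|^{2+\beta}}\,\ud y\,\ud t\le C\,G(\mu)^2 .
\]
The embedding of $H^{(1+\beta)/2}(0,1)$ in the continuous functions, rescaled to $I$, bounds $|S(I)|^2$ by $C|I|^\beta$ times the same integral over $I\times I$. Let $\mathcal D_q$ be the partition of $[0,L]$ into $2^q$ equal intervals. With $g$ a fixed multiple of $G(\mu)$, it follows that
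\begin{equation}\label{quad}
\sum_{I\in\mathcal D_q}|S(I)|^2\le g^22^{-\beta q},\qquad q\ge0 .
\end{equation}

For $a\in\mathbb C$ put $P(I)a=a-S(I)\overline a$. Let $R(I)=T(I)-P(I)$ and $r_q=\sum_{I\in\mathcal D_q}\|R(I)\|$. If $I_-$ and $I_+$ are the left and right halves of $I$, then
\[
T(I)=T(I_+)T(I_-),\qquad P(I_+)P(I_-)a-P(I)a=S(I_+)\overline{S(I_-)}\,a .
\]
Expanding the first product and using \eqref{quad}, we find
\begin{equation}\label{rec}
r_q\le g^22^{-\beta q}+(1+g+r_{q+1})\,r_{q+1}.
\end{equation}
Let $K=2/(1-2^{-\beta})$ and take $g_0$ so small that $K(g+Kg^2)\le1$. We claim that $r_q\le Kg^22^{-\beta q}$ for all $q$. This holds for large $q$, since $b$ is smooth and \eqref{zeta} gives $r_q=O(2^{-q})$. If it holds for $q+1$, then \eqref{rec} gives
\[
r_q\le g^22^{-\beta q}\big(2+K2^{-\beta}\big)=Kg^22^{-\beta q},
\]
and the claim follows by downward induction.

The case $q=0$ is the second assertion. Moreover $\|T(I)-\id\|\le2g\,2^{-\beta q/2}$ for $I\in\mathcal D_q$. When $y/L$ is a dyadic rational, $[0,y]$ is a union of adjacent dyadic intervals of distinct lengths. Multiplying their matrices proves the first assertion for such $y$, and continuity gives it for all $y$.
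\end{proof}

\section{Resolvent estimate}\label{s3}
For $0\le j\le m$ we attach the index $j$ to the objects of Section~\ref{s2} relative to $[\xi_j,\xi_{j+1}]$, and we define
\[
M(\mu)=\max_{0\le j\le m}\ \sup_y\|T_j([0,y])\|,\qquad d(\mu)=\max_{0\le j\le m}\dist(\phi_j(\mu),\pi\Z).
\]
For $m=1$ and $\rho=1$, the left side of \eqref{M} lies between $c\,d(\mu)^4$ and $C\,d(\mu)^2$, so \eqref{M} is an exponential lower bound for $d$. In this section constants depend on $\rho$, on the positions and on a given number $M_0$, but not on $\mu$.

\begin{prop}\label{res}
If $\mu>0$, $M(\mu)\le M_0$ and $d(\mu)>0$, then $\A-i\mu$ is invertible and
\[
\|(\A-i\mu)^{-1}\|\le C\,d(\mu)^{-2}.
\]
\end{prop}

\begin{proof}
Let $(\A-i\mu)U=F$ with $U=(u,v)$ and $F=(f,g)$, and put $p=u'$. On each segment
\[
p'=i\mu\rho v+\rho g,\qquad v'=i\mu p+f'.
\]
The homogeneous solutions are the pairs $(w'/\mu,iw)$ with $w''+\mu^2\rho w=0$. Hence the propagators of this system between two points of a segment are bounded by a constant. Crossing a damper changes $|(p,v)|$ by a factor at most $2$. Variation of constants thus gives, for every $0\le j\le m$,
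\[
\|U\|\le C\big(|p(\xi_j^+)|+|v(\xi_j)|+\|F\|\big),
\]
and also
\[
v(\xi_{j+1})=i\,\e^{-b_j(0)-b_j(L_j)}\big(\im z_j(L_j)\big)\,p(\xi_j^+)+O\big(|v(\xi_j)|+\|F\|\big).
\]
Choose $j$ realizing the maximum in $d(\mu)$, so that $|\im z_j(L_j)|\ge c\,d(\mu)$. By \eqref{diss} and the boundary conditions, $|v|^2\le\|U\|\|F\|$ at each of $\xi_0,\dots,\xi_{m+1}$. Therefore
\[
d(\mu)\|U\|\le C\big(\|U\|^{1/2}\|F\|^{1/2}+\|F\|\big),
\]
and $\|U\|\le Cd(\mu)^{-2}\|F\|$ by Young's inequality. Since $\A^{-1}$ is compact, injectivity implies invertibility.
\end{proof}

In the other direction, one frequency at which $d$ is small produces a slowly decaying solution.

\begin{prop}\label{slow}
For every $k\ge1$ there are $c,\delta_0>0$ with the following property. If $\mu\ge2$, $0<\delta\le\delta_0$, $M(\mu)\le M_0$ and $d(\mu)\le\delta$, then
\[
\E_k(t)\ge c\,\mu^{-2k}\qquad\text{for }0\le t\le c\,\delta^{-2}.
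\]
\end{prop}

\begin{proof}
Let $z$ and $\phi$ refer to the whole interval $[0,1]$, without dampers, and let $Z_j$ be the value of $z$ at the point $x=\xi_j$. The transfer matrices of $[0,1]$ issued from $0$ have norm at most $M_0^{m+1}$. So \eqref{lip} holds on $[\mu-1,\mu+1]$, both for the whole interval and for each segment. By $\R$-linearity,
\[
Z_0=1,\qquad Z_{j+1}=(\re Z_j)\,z_j(L_j)+O(|\im Z_j|).
\]
By induction, $|\im Z_j|\le Cd(\nu)$ for all $j$, at every frequency $\nu\in[\mu-1,\mu+1]$. In particular $\dist(\phi(\mu),\pi\Z)\le C\delta$. If $\delta_0$ is small, \eqref{lip} yields a frequency $\nu$ with
\[
|\nu-\mu|\le C\delta\le1,\qquad\phi(\nu)\in\pi\Z,\qquad d(\nu)\le C\delta .
\]
The corresponding real solution $w$ vanishes at $0$ and $1$, and $|w(\xi_j)|\le C\delta$. The vector $\Phi=(w/\nu,iw)$ satisfies $\|\Phi\|^2=\int|z|^2\,\ud y\ge c$, so we may normalize it to have norm $1$. For $U=(u,v)\in\mathcal D(\A)$, integration by parts and \eqref{diss} give
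\begin{equation}\label{almost}
\big|\langle(\A-i\nu)U,\Phi\rangle\big|=\Big|\sum_{j=1}^mv(\xi_j)w(\xi_j)\Big|\le C\delta\,\big|\re\langle\A U,U\rangle\big|^{1/2}.
\end{equation}

Let $J=(1+i\nu-\A)^{-1}$. Then $\|J\|\le1$, $\|\A J\|\le2+\nu$ and $(\A-i\nu)J=J-\id$. Applying \eqref{almost} to $U=JF$, we get $|\langle JF-F,\Phi\rangle|\le C\delta$ whenever $\|F\|\le1$. Hence $U^0=J^k\Phi$ belongs to $\mathcal D(\A^k)$ and satisfies
\[
\|U^0\|\le1,\qquad\|\A^kU^0\|\le(2+\nu)^k,\qquad|\langle U^0,\Phi\rangle|\ge1-Ck\delta .
\]
For $U(t)=\e^{t\A}U^0$ we have $\int_0^\infty|\re\langle\A U,U\rangle|\,\ud t\le1/2$. The left side of \eqref{almost} is the modulus of the derivative of $\e^{-i\nu t}\langle U(t),\Phi\rangle$. By the Cauchy--Schwarz inequality,
\[
\|U(t)\|\ge|\langle U(t),\Phi\rangle|\ge1-Ck\delta-C\delta\sqrt t .
\]
This is at least $1/2$ for $t\le c\delta^{-2}$, if $c$ and $\delta_0$ are small.
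\end{proof}

\section{Lower estimate of the energy}\label{s4}
In this section $\rho$ is as in Theorem~\ref{lower}. The classes $\Cs$ and $H^s$ decrease with $s$, and $\gamma=m$ for $s\ge1+1/m$. We may therefore suppose that $s\le1+1/m$. We write
\begin{equation}\label{not}
\kappa=\frac1\gamma=\frac{2s-1}{m+2}\le\frac1m,\qquad\mu_n=\frac{\pi n}{L_0},\qquad\theta=\Big(\frac{L_1}{L_0},\dots,\frac{L_m}{L_0}\Big).
\end{equation}
The distance from $x\in\R^m$ to $\Z^m$ in the maximum norm is denoted by $\tn{x}$.

\begin{prop}\label{count}
For every sufficiently large integer $N$ with $\tn{N\theta}\le N^{-\kappa}$, there is an integer $n\in[N,2N]$ such that $M(\mu_n)\le2$ and $d(\mu_n)\le CN^{-\kappa}$. The constant $C$ does not depend on $N$.
\end{prop}

\begin{proof}
If $\kappa=1$, then $m=1$ and $s=2$, and $n=N$ works by \eqref{smooth}. Assume now that $\kappa<1$. Fix $0<\beta<\min\{\kappa,1-\kappa\}$ and put $\delta=N^{-\kappa}$, so that $N^{1-2s}=\delta^{m+2}$.

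Divide $\R^m/\Z^m$ into at most $(2/\delta)^m$ cubes of side at most $\delta$. One of them contains $n\theta$ for at least $(\delta/2)^mN$ integers $n\in[0,N]$. Subtract the smallest of these integers and add $N$. This gives a set $B$ of integers in $[N,2N]$ such that
\begin{equation}\label{B}
\tn{n\theta}\le2\delta\quad(n\in B),\qquad N^{2-2s}=\delta^{m+2}N\le2^m\delta^2\,\#B .
\end{equation}

Consider one segment and omit its index. Extend $b$ to a $2L$-periodic function of the same class, $\Cs$ or $H^s$. In both cases
\begin{equation}\label{tail}
\sum_{|l|>R}|\hat b_l|^2\le CR^{-2s},\qquad R\ge1;
\end{equation}
for $\Cs$ this follows from Parseval's identity applied to second differences. The sums over $l$ below are estimated from \eqref{tail} by dyadic decomposition and the Cauchy--Schwarz inequality. Split $b=b^\flat+b^\sharp$, where $b^\flat$ contains the frequencies $|\omega_l|\le\mu_N$. Denote by $G_n$ and $S_n$ the values of $G$ and of $S([0,L])$ at $\mu_n$. They split accordingly:
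\[
G_n^2=(G_n^\flat)^2+(G_n^\sharp)^2,\qquad S_n=S_n^\flat+S_n^\sharp .
\]

The low frequencies are harmless for every $n\in[N,2N]$. They satisfy $|\omega_l-2\mu_n|\ge\mu_N$, so that
\begin{align*}
(G_n^\flat)^2&\le CN^{\beta-1}\sum_{|\omega_l|\le\mu_N}\omega_l^2|\hat b_l|^2\le CN^\beta\big(N^{1-2s}+N^{-1}\ln N\big)\le C\delta,\\
|S_n^\flat|&\le CN^{-1}\sum_{|\omega_l|\le\mu_N}|\omega_l\hat b_l|\le C\big(N^{1/2-s}+N^{-1}\ln N\big)\le C\delta .
\end{align*}

The high frequencies are treated on average. For $|\omega|>\mu_N$, distinguishing $|\omega|\le8\mu_N$ from $|\omega|>8\mu_N$, we have
\[
\sum_{n=N}^{2N}\big(1+|\omega-2\mu_n|\big)^{\beta-1}\le CN|\omega|^{\beta-1}.
\]
Since $\beta<\kappa<2s-1$, it follows from \eqref{tail} and \eqref{B} that
\[
\sum_{n=N}^{2N}(G_n^\sharp)^2\le CN\sum_{|\omega_l|>\mu_N}|\omega_l|^{1+\beta}|\hat b_l|^2\le CN^{\beta+2-2s}\le C\delta\,\#B .
\]
Next, $\sup|b^\sharp|\le CN^{1/2-s}$ and $\|b^\sharp\|_{L^2(0,L)}\le CN^{-s}$. The functions $\e^{2i\mu_ny}$ are orthogonal on every interval of length $L_0$, and a fixed number of such intervals cover $[0,L]$. Formula \eqref{S} and Bessel's inequality therefore give
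\[
\sum_{n=N}^{2N}|S_n^\sharp|^2\le CN\sup|b^\sharp|^2+CN^2\|b^\sharp\|^2_{L^2(0,L)}\le CN^{2-2s}\le C\delta^2\,\#B .
\]

We have shown that the mean of $G_n^2+|S_n|$ over $B$ is at most $C\delta$. Adding these bounds over the $m+1$ segments, we find one $n\in B$ for which $G_n^2+|S_n|\le C\delta$ on all segments at once. For large $N$, Theorem~\ref{transfer} gives $M(\mu_n)\le2$ and
\[
z_j(L_j)=\e^{i\mu_nL_j}\big(1+O(\delta)\big),\qquad0\le j\le m .
\]
Finally $\mu_nL_0=\pi n$, and $\mu_nL_j=\pi n\theta_j$ for $j\ge1$. Hence $d(\mu_n)\le C\delta$ by \eqref{B}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
By Propositions~\ref{slow} and~\ref{count}, every large $N$ with $\tn{N\theta}\le N^{-\kappa}$ satisfies
\begin{equation}\label{low}
\E_k(cN^{2\kappa})\ge cN^{-2k}.
\end{equation}
Dirichlet's theorem provides infinitely many $N$ with $\tn{N\theta}\le N^{-1/m}\le N^{-\kappa}$. As $\kappa\gamma=1$, the theorem follows.
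\end{proof}

Recall that $\theta$ is \emph{badly approximable} if
\begin{equation}\label{bad}
\tn{n\theta}\ge c\,n^{-1/m},\qquad\forall\,n\ge1 .
\end{equation}
In that case the lower estimate holds at all times:
\begin{equation}\label{alltimes}
\E_k(t)\ge c_k\,t^{-k\gamma},\qquad\forall\,t\ge1 .
\end{equation}
Indeed, for every $Q>1$ Dirichlet's theorem gives $1\le N\le Q$ with $\tn{N\theta}\le Q^{-1/m}$, and \eqref{bad} forces $N\ge c^mQ$. It suffices to take for $Q$ a large multiple of $t^{1/(2\kappa)}$, and to use \eqref{low} and the monotonicity of $\E_k$.

\section{Construction of the density}\label{s5}
We now prove Theorem~\ref{upper}. Let $1/2<s<1+1/m$ and keep the notation \eqref{not}. Then $\kappa<1/m$, and we fix $0<\beta<\min\{\kappa,1-\kappa\}$. The density will be smooth on $[\xi_1,1]$, and the first segment will have $L_0=\xi_1$. We write $L$ for this number.

\medskip
\noindent\textbf{Step 1: the smooth segments.}
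Badly approximable vectors exist in every dimension \cite[Chapter II]{Sch}. They are dense, because \eqref{bad} is preserved, up to the constant, by rational translations. Adding to the density $1$ a small multiple of a smooth nonnegative bump supported in $(\xi_j,\xi_{j+1})$ gives $L_j$ any value close to $\xi_{j+1}-\xi_j$. We do this for $1\le j\le m$, so that $\theta$ is badly approximable and the sum of the bumps has $\Cs$ norm at most $\frac12\min\{\eta,1\}$.

These segments are now fixed, and constants may depend on them. By \eqref{smooth} and \eqref{lip}, for $1\le j\le m$ and all $\mu>0$, their transfer matrices are uniformly bounded and
\begin{equation}\label{others}
c_0\le\frac{\ud\phi_j}{\ud\mu}\le C,\qquad\dist\big(\phi_j(\mu)-\mu L_j,\,2\pi\Z\big)\le\frac C\mu,
\end{equation}
with $c_0>0$. In particular $d_*(\mu)=\max_{1\le j\le m}\dist(\phi_j(\mu),\pi\Z)$ is a Lipschitz function.

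\medskip
\noindent\textbf{Step 2: the rough segment.}
Let $\epsilon\in(0,1)$ be small. The constants of Steps 2 and 3 do not depend on it. Put
\[
\delta_n=\epsilon n^{-\kappa},\qquad\mathcal R=\{n\ge1:\ d_*(\mu_n)\le\delta_n\}.
\]
By \eqref{others}, $\tn{n\theta}\le Cn^{-\kappa}$ on $\mathcal R$. For $N=1,2,4,\dots$ we apply Lemma~\ref{signs} to $\mathcal R\cap[N,2N)$, with the weights $(N/n)^{1+\kappa}$. We obtain signs $\sigma_n=\pm1$ such that
\begin{equation}\label{flat}
\sup_{x\in\R}\Big|\sum_{n\in\mathcal R\cap[N,2N)}\sigma_nn^{-1-\kappa}\e^{inx}\Big|\le CN^{-1-\kappa+(1-m\kappa)/2}=CN^{-s}.
\end{equation}
Let $a_n=(8L/c_0)\sigma_n\delta_n$ for $n\in\mathcal R$, and $a_n=0$ otherwise. Define the $2L$-periodic function
\begin{equation}\label{b}
b(y)=\tau\Big(1+\cos\frac{\pi y}L\Big)+\sum_{n\ge1}\frac{a_n}{\pi n}\Big(1-\cos\frac{2\pi ny}L\Big).
\end{equation}
The series converges absolutely, and its sum is $O(\epsilon)$. By the intermediate value theorem we can choose $\tau=O(\epsilon)$ so that $\int_0^L\e^{-2b}\,\ud y=L$. The restriction of $b$ to $[0,L]$ then defines a density on $[0,\xi_1]$ with $L_0=L$. This completes the definition of $\rho$.

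We check its regularity. By \eqref{flat} and Bernstein's inequality, the block $N\le n<2N$ of the series has second differences of step $h$ bounded by $C\epsilon N^{-s}\min\{1,N^2h^2\}$. Since $0<s<2$, summation over dyadic $N$ gives $\|b\|_{\Cs}\le C\epsilon$. Moreover $b$ is even about $L$ and $b(L)=0$, so that $|b(L-h)|\le C\epsilon h^s$. The function equal to $b$ on $[0,L]$ and to $0$ on $[L,1]$ therefore also has $\Cs$ norm at most $C\epsilon$. By \eqref{change} and Step 1, $\|\rho-1\|_{\Cs}\le\eta$ for small $\epsilon$.

\medskip
\noindent\textbf{Step 3: separation of the eigenfrequencies.}
The function \eqref{b} satisfies $|\omega_l\hat b_l|\le C\epsilon|l|^{-\kappa}$ for $l\ne0$. For $\mu\ge2$ we split the sum defining $G$ at $|\omega_l|=\mu$ and at $|\omega_l|=4\mu$, and we get
\[
G(\mu)^2\le C\epsilon^2\big(\mu^{\beta-2\kappa}+\mu^{\beta-1}\ln\mu\big).
\]
For $\mu\le2$ the sum is $O(\epsilon^2)$. By the choice of $\beta$,
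\begin{equation}\label{G}
G(\mu)^2\le C\epsilon^2(1+\mu)^{-\kappa},\qquad\forall\,\mu>0 .
\end{equation}
Theorem~\ref{transfer} thus applies at every frequency. Together with \eqref{phase} and Step 1, it shows that for small $\epsilon$
\begin{equation}\label{phi0}
\sup_{\mu>0}M(\mu)\le C,\qquad\frac L2\le\frac{\ud\phi_0}{\ud\mu}\le2L .
\end{equation}
The functions $\sin(\pi ly/L)$, $l\ge1$, are orthogonal on $[0,L]$. At $\mu=\mu_n$ we therefore have
\[
-\im S([0,L])=\int_0^L\sin\frac{2\pi ny}L\,\ud b(y)=a_n,
\]
termwise integration being justified by \eqref{S} and uniform convergence. Since $|\zeta(L)-1|\le CG$, the argument of $\zeta(L)$ is $\im\zeta(L)+O(G^2)$. Theorem~\ref{transfer} and \eqref{G} now give
\begin{equation}\label{shift}
\phi_0(\mu_n)=\pi n+a_n+O(\epsilon\delta_n),\qquad n\ge1 .
\end{equation}

Let $\nu_n$ be defined by $\phi_0(\nu_n)=\pi n$. We claim that, for small $\epsilon$,
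\begin{equation}\label{sep}
d_*(\nu_n)\ge\delta_n/2,\qquad\forall\,n\ge1 .
\end{equation}
If $n\notin\mathcal R$, then $d_*(\mu_n)>\delta_n$, while $|\nu_n-\mu_n|\le C\epsilon\delta_n$ by \eqref{phi0} and \eqref{shift}. The claim follows because $d_*$ is Lipschitz. If $n\in\mathcal R$, the same two estimates give
\[
\frac{2\delta_n}{c_0}=\frac{|a_n|}{4L}\le|\nu_n-\mu_n|\le C\delta_n .
\]
By \eqref{others}, $2\delta_n\le|\phi_1(\nu_n)-\phi_1(\mu_n)|\le C\epsilon$. As $\phi_1(\mu_n)$ is within $\delta_n$ of $\pi\Z$, the number $\phi_1(\nu_n)$ is at distance at least $\delta_n$ from $\pi\Z$. This proves \eqref{sep}.

\medskip
\noindent\textbf{Step 4: decay of the energy.}
We now fix $\epsilon$. Let $\mu>0$, so that $\phi_0(\mu)>0$. If $\phi_0(\mu)\le\pi/2$, then $d(\mu)>0$. Otherwise let $\pi n$ be a multiple of $\pi$ nearest to $\phi_0(\mu)$. By \eqref{phi0}, $1\le n\le C\mu$ and $|\mu-\nu_n|\le2d(\mu)/L$. Hence
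\[
\delta_n/2\le d_*(\nu_n)\le d_*(\mu)+C|\mu-\nu_n|\le C\,d(\mu),
\]
and $d(\mu)\ge c\mu^{-\kappa}$. We apply Proposition~\ref{res}, treat negative $\mu$ by conjugation, and recall that $\A$ is invertible. It follows that $\A$ has no spectrum on the imaginary axis and that
\[
\|(\A-i\mu)^{-1}\|=O(|\mu|^{2\kappa}),\qquad|\mu|\to\infty .
\]
The theorem of Borichev and Tomilov \cite[Theorem 2.4]{BT} states that, for the generator of a bounded semigroup on a Hilbert space with no imaginary spectrum, a resolvent bound $O(|\mu|^{\alpha})$, $\alpha>0$, is equivalent to $\|\e^{t\A}\A^{-1}\|=O(t^{-1/\alpha})$. Thus
\[
2\E_k(t)\le\|\e^{(t/k)\A}\A^{-1}\|^{2k}\le C_k\,t^{-k/\kappa}=C_k\,t^{-k\gamma},\qquad t\ge1 .
\]
The reverse inequality is \eqref{alltimes}, since $\theta$ is badly approximable. This proves \eqref{two} for $s<1+1/m$.

If $s\ge1+1/m$, take $\rho=1$ and positions for which $\theta$ is badly approximable. Then $M=1$, $\phi_j(\mu)=\mu L_j$, $\nu_n=\mu_n$ and $d_*(\nu_n)=\pi\tn{n\theta}\ge cn^{-1/m}$. Step 4 applies with $\kappa=1/m$, and the proof of Theorem~\ref{upper} is complete.\qed

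\appendix
\section{Appendix}\label{app}
It remains to choose the signs in \eqref{flat}. The usual bound for random signs loses a factor $\sqrt{\ln N}$, which would miss the class $\Cs$. We use instead the following result.

\begin{thm}[Spencer \cite{Sp}]\label{spencer}
There is an absolute constant $C$ such that, for every real $r\times r$ matrix $(c_{pq})$ with $|c_{pq}|\le1$, some signs $\sigma_1,\dots,\sigma_r$ satisfy $|\sum_qc_{pq}\sigma_q|\le C\sqrt r$ for all $p$.
\end{thm}

Spencer applied it to trigonometric polynomials by sampling them on a grid. Our set of frequencies is sparse, and a grid on the circle would have too many points. We first lift the polynomial to a torus of dimension $m+1$, on which it has low degree.

\begin{lem}\label{signs}
Let $\theta\in\R^m$ be badly approximable, $0<\kappa\le1/m$ and $K\ge1$. There is a constant $C$ with the following property. Let $N\ge1$, let $B$ be a set of integers $n\in[N,2N)$ with $\tn{n\theta}\le KN^{-\kappa}$, and let $\alpha_n\in[-1,1]$ for $n\in B$. Then there are signs $\sigma_n$ such that
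\[
\sup_{x\in\R}\Big|\sum_{n\in B}\sigma_n\alpha_n\e^{inx}\Big|\le CN^{(1-m\kappa)/2}.
\]
\end{lem}

\begin{proof}
Put $V=N^{1-m\kappa}\ge1$. The lattice
\[
\Gamma=\big\{\big(n/N,\ N^\kappa(n\theta-p)\big):\ n\in\Z,\ p\in\Z^m\big\}\subset\R^{m+1}
\]
has covolume $1/V$. Let $\lambda$ be the length of one of its nonzero vectors. If $n=0$, then $\lambda\ge1$. If $n\neq0$, then \eqref{bad} gives $c^m\le|n|\,\tn{n\theta}^m\le\lambda^{m+1}V$. In both cases $\lambda\ge c'V^{-1/(m+1)}$.

By the reduction theory of Hermite and Minkowski \cite{Cas}, every lattice has a basis for which the product of the lengths is at most a dimensional constant times the covolume. Let $e_0,\dots,e_m$ be such a basis of $\Gamma$. By Cramer's rule and Hadamard's inequality, the $j$th coordinate of a vector $v$ in this basis has modulus at most
\[
V|v|\prod_{l\ne j}|e_l|\le\frac{C|v|}{|e_j|}\le C|v|\,V^{1/(m+1)}.
\]

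Each $n\in B$ gives a vector of $\Gamma$ of bounded length whose first component is $n/N$. Its coordinates form a vector $\ell(n)\in\Z^{m+1}\cap[-D,D]^{m+1}$, where $D$ is a positive integer with $D^{m+1}\le CV$. Write the first component of $e_j$ as $q_j/N$, and let $q=(q_0,\dots,q_m)$. Then $n=\ell(n)\cdot q$. In particular $\ell$ is injective and $\#B\le CV$. The sum to be estimated is $P(xq)$, where
\[
P(t)=\sum_{n\in B}\sigma_n\alpha_n\e^{i\ell(n)\cdot t},\qquad t\in(\R/2\pi\Z)^{m+1}.
\]

By Bernstein's inequality, each partial derivative of $P$ is bounded by $D\sup|P|$. Hence $\sup|P|$ is at most twice the maximum of $|P|$ on the regular grid with $8(m+1)D$ points in each direction. The real and imaginary parts of $P$ on this grid are at most $CV$ linear forms in at most $CV$ signs, with coefficients in $[-1,1]$. We complete their matrix with zeros to a square one and apply Theorem~\ref{spencer}. This gives signs for which $\sup|P|\le C\sqrt V$.
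\end{proof}

\end{document}
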